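# A Short Proof of Long-Term Tail Decay for (Clipped) SGD in Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armacki, Bajović, Jakovetić, Kar and Sayed (2026) proved large deviations upper bounds for the smallest squared gradient norm along a run of SGD under bounded noise, and of clipped SGD (c-SGD) under heavy-tailed noise. We give a short, self-contained proof of both theorems. It rests on one elementary lemma, which bounds the early steps of a run deterministically and the later ones by Markov's inequality. The Gärtner–Ellis theorem, the theory of sub-Gaussian vectors and the bias analysis of clipping are not needed. The same argument improves every decay rate by a factor $\log t$. In particular, the tails of SGD decay as $e^{-ct}$, which matches the known lower bound, and this holds without bounded gradients.

## 1 Introduction

Consider minimizing a smooth, possibly non-convex cost $f:\mathbb R^d\to\mathbb R$ using noisy gradients. The progress of a run $x_1,x_2,\ldots$ is measured by

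$$
F_t=\min_{k\in[t]}\|\nabla f(x_k)\|^2\qquad\text{or}\qquad A_t=\frac1t\sum_{k=1}^t\|\nabla f(x_k)\|^2 .
$$

For a fixed $\epsilon>0$, the event $F_t>\epsilon$ means that the run has not yet found a point of the desired accuracy. Armacki et al. (2026) showed that its probability decays much faster than the usual high-probability guarantees suggest. They estimate the moment-generating function (MGF) of $F_t$ on the whole real line and then invoke the Gärtner–Ellis theorem. This raises a question:

> *Do these tail bounds have a direct, elementary proof?*

They do, and the direct proof gives the faster rates in Table 1.

| Method | Noise | Armacki et al. (2026) | This work |
|---|---|---|---|
| SGD | bounded | $t/\log t$ | $t$ |
| c-SGD | bounded moment of order $p\in(1,2)$ | $t^{\beta_p}/\log t$ | $t^{\beta_p}$ |
| c-SGD | bounded variance | $t/\log^2t$ | $t/\log t$ |

*Table 1. Decay rates $n_t$ in bounds of the form $\mathbb P(F_t>\epsilon)\le e^{-c_\epsilon n_t}$ for large $t$, where $\beta_p=\frac{4(p-1)}{3p-2}$. Both columns use the same step-sizes and clipping thresholds.*

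### 1.1 Contributions

- We reprove the upper bound for SGD in full, for all Borel sets and with the original rate function (Corollary 4). It follows from a stronger bound, at rate $t$, that does not require bounded gradients (Theorem 3).
- The same lemma, together with one pointwise inequality for clipping, gives the heavy-tailed upper bound for all $p\in(1,2]$ and every constant in the clipping threshold (Theorem 6 and Corollary 7).
- We include a short version of the original lower bound (Theorem 8). With Theorem 3, it identifies $t$ as the worst-case decay rate of SGD.

### 1.2 Literature Review

**High-probability guarantees.** Liu et al. (2023) analyze non-convex SGD under sub-Gaussian noise. For step-sizes of order $t^{-1/2}$, their bound yields the decay rate $\sqrt t$ at a fixed error threshold. Clipped methods under heavy tails are studied by Cutkosky and Mehta (2021), Nguyen et al. (2023) and Sadiev et al. (2023). The last two works split the clipping error into a bias and a centered fluctuation, and estimate each separately.

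**Large deviations guarantees.** Bajović et al. (2023) treat SGD on strongly convex costs. Van Parys (2026) finds the optimal failure exponent for non-smooth convex costs, using horizon-dependent step-sizes. The closest work is Armacki et al. (2026), from which we take the problem, the assumptions and the parameter schedules. We know of no other proof of their theorems.

**Techniques and their origins.** The ingredients of our proof have classical precedents.

- Telescoping the smoothness inequality is standard (Ghadimi and Lan, 2013).
- Exponential supermartingales for processes with negative drift go back at least to Hajek (1982); see Law et al. (2022) for stochastic approximation.
- Absorbing the MGF of the noise into the negative gradient term is done by Liu et al. (2023). The chord bound we use for that MGF is due to Hoeffding (1963).
- Bounding the $s^2$ largest terms of a weighted sum deterministically is the device used by Montgomery-Smith (1990) for Rademacher sums.
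- Lemma 5 is an inequality in the style of Catoni (2012); see Chen et al. (2021) for moments of order below two.

Our contribution is to combine these so that both methods reduce to Lemma 2.

**Paper organization.** Section 2 gives the setting, Section 3 states the results, Section 4 compares the two proofs, and Section 5 concludes. Appendices A–D contain all proofs.

**Notation.** We write $[t]=\{1,\ldots,t\}$, and $a_t\sim b_t$ when $a_t/b_t\to1$. Norms are Euclidean and logarithms are natural. Relations between random variables hold almost surely.

## 2 Preliminaries

### 2.1 The Oracle and the Two Methods

At iteration $k$, an oracle returns $g_k=v_k+z_k$, where $v_k=\nabla f(x_k)$ and $z_k$ is the noise. Given deterministic step-sizes $\alpha_k>0$ and thresholds $\gamma_k>0$, the updates are

$$
\text{SGD: }\ x_{k+1}=x_k-\alpha_kg_k,\qquad\quad
\text{c-SGD: }\ x_{k+1}=x_k-\alpha_k\widetilde g_k,\quad \widetilde g_k=\frac{g_k}{\max\{1,\|g_k\|/\gamma_k\}} .
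$$

Let $\mathcal F_k=\sigma(x_1,\ldots,x_k)$ and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The update direction, $g_k$ for SGD and $\widetilde g_k$ for c-SGD, equals $(x_k-x_{k+1})/\alpha_k$. It is therefore $\mathcal F_{k+1}$-measurable.

### 2.2 Large Deviations Upper Bounds

A process $X_t$ satisfies the *large deviations principle (LDP) upper bound* with decay rate $n_t\to\infty$ and rate function $I:\mathbb R\to[0,\infty]$ if, for every Borel set $B\subseteq\mathbb R$,

$$
\limsup_{t\to\infty}\frac1{n_t}\log\mathbb P(X_t\in B)\le-\inf_{x\in\overline B}I(x).
$$

For $b>0$, let $Q_b(x)=x^2/b$ when $x\ge0$, and $Q_b(x)=+\infty$ when $x<0$. Since $0\le F_t\le A_t$, only the upper tail of $A_t$ needs to be estimated.

**Lemma 1.** *Suppose that $m_t\to\infty$ and that, for every $\epsilon>0$,*

$$
\limsup_{t\to\infty}\frac1{m_t}\log\mathbb P(A_t\ge\epsilon)\le-\frac{\epsilon^2}{b}.
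$$

*Then $F_t$ and $A_t$ satisfy the LDP upper bound*

1. *with decay rate $m_t$ and rate function $Q_b$;*
2. *with any decay rate $n_t=o(m_t)$ and any rate function $I$ such that $I(0)=0$.*

## 3 Main Results

### 3.1 Assumptions

The assumptions are those of Armacki et al. (2026). We list the gradient bound separately, because SGD will not need it.

**Assumption 1.** The point $x_1$ is deterministic, $\Delta:=f(x_1)-\inf f$ is finite, and $f$ is differentiable with $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$.

**Assumption 2.** For some $G>0$, we have $\|\nabla f(x)\|\le G$ for all $x$.

**Assumption 3.** For some $M>0$ and all $k$, we have $\mathbb E_kz_k=0$ and $\|z_k\|\le M$.

**Assumption 4.** For some $p\in(1,2]$, $\sigma>0$ and all $k$, we have $\mathbb E_kz_k=0$ and $\mathbb E_k\|z_k\|^p\le\sigma^p$.

### 3.2 The Upper Bound for SGD

The following lemma is the only concentration result we use.

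**Lemma 2.** *Fix $t\ge1$ and $D>0$. For $k\in[t]$, let $0\le c_k\le D/\sqrt k$ be deterministic, and let $W_k$ be $\mathcal F_{k+1}$-measurable with*

$$
W_k\le1\qquad\text{and}\qquad\mathbb E_ke^{W_k}\le1. \tag{1}
$$

*Then, for every $r>0$,*

$$
\mathbb P\Big(\sum_{k=1}^tc_kW_k\ge r\Big)\le\exp\Big(-\frac{r^2}{9D^2}\Big).
$$

The reason is that the first $s^2$ terms cannot add up to more than $2Ds$. Every later weight is at most $D/s$, so gaining a further $Ds$ has probability at most $e^{-s^2}$.

**Theorem 3.** *Under Assumptions 1 and 3, run SGD with $\alpha_k=a/\sqrt{k+1}$, where $0<a\le1/L$. Then, for every $\epsilon>0$,*

$$
\limsup_{t\to\infty}\frac1t\log\mathbb P(A_t\ge\epsilon)\le-\frac{\epsilon^2}{36M^4}.
$$

Part 1 of Lemma 1 turns this into an LDP upper bound with decay rate $t$. Since $t/\log t=o(t)$, part 2 gives the original theorem.

**Corollary 4** (Armacki et al., 2026, Section 3.2). *Under Assumptions 1–3 and with the same step-size, $F_t$ and $A_t$ satisfy the LDP upper bound with decay rate $t/\log t$ and rate function $Q_{24M^2G^2}$.*

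**On the rate function.** The constant $24M^2G^2$ does not have to be tracked. At the rate $t/\log t$, the normalized log-probability of any Borel set bounded away from zero tends to $-\infty$.

### 3.3 The Upper Bound Under Heavy-Tailed Noise

We use the schedules of Armacki et al. (2026), with an arbitrary constant $C>0$:

$$
\alpha_k=(k+1)^{-\frac p{3p-2}},\qquad
\gamma_k=C\ell_k(k+1)^{\frac{2-p}{6p-4}},\qquad
\ell_k=\begin{cases}1,&p<2,\\ \sqrt{\log(k+1)},&p=2.\end{cases} \tag{2}
$$

One deterministic inequality accounts for the whole effect of clipping.

**Lemma 5.** *Let $p\in(1,2]$, $\gamma>0$ and $g,h\in\mathbb R^d$ with $\|h\|\le1/\gamma$. Put $\widetilde g=g/\max\{1,\|g\|/\gamma\}$. Then*

$$
e^{\langle h,\widetilde g\rangle}\le1+\langle h,g\rangle+(\|g\|/\gamma)^p .
$$

The right side involves only the unclipped vector, so Assumption 4 applies to it directly.

**Theorem 6.** *Under Assumptions 1, 2 and 4, run c-SGD with the parameters (2). Then, for every $\epsilon>0$,*

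$$
\limsup_{t\to\infty}\frac{\ell_t^2}{t^{\beta_p}}\log\mathbb P(A_t\ge\epsilon)\le-\frac{\epsilon^2}{9G^2(G+C)^2},
\qquad\beta_p=\frac{4(p-1)}{3p-2}.
$$

The decay rate is thus $t^{\beta_p}$ for $p<2$, and $t/\log t$ for $p=2$. Part 2 of Lemma 1 again gives the original theorem.

**Corollary 7** (Armacki et al., 2026, Section 3.3 and final appendix). *In the setting of Theorem 6, $F_t$ and $A_t$ satisfy the LDP upper bound*

1. *with decay rate $t^{\beta_p}/\log t$ and rate function $Q_{192C^2G^2}$, if $p\in(1,2)$;*
2. *with decay rate $t/\log^2t$ and rate function $Q_{96C^2G^2}$, if $p=2$.*

**On the clipping threshold.** The choice $C=2G$ gives the constants $768G^4$ and $384G^4$ of the original main text. Lemma 5 requires no relation between $\gamma_k$ and $G$, so small values of $C$ need no separate treatment.

### 3.4 A Lower Bound

Armacki et al. (2026) obtain a lower bound by freezing the iterates on a Huber cost. Their idea applies to any cost if the oracle may return zero, as do the Bernoulli oracles of Arjevani et al. (2023).

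**Theorem 8.** *Let Assumptions 1 and 2 hold with $\nabla f(x_1)\ne0$, as they do for $f(x)=\sqrt{1+\|x\|^2}$ and $x_1\neq0$. There is an oracle satisfying Assumptions 3 and 4 for which both methods, with any step-sizes and thresholds, obey*

$$
\mathbb P(F_t>\epsilon)\ge2^{1-t}\qquad\text{for all }t\ge1\text{ and }0<\epsilon<\|\nabla f(x_1)\|^2 .
$$

**On tightness.** The decay rate in Theorem 3 is therefore optimal. The rate in Theorem 6 for $p=2$ is within a factor $\log t$ of optimal.

## 4 Comparison with the Original Proof

**The proof for SGD.** Both proofs telescope the smoothness inequality. The original one also proves an MGF lemma for sub-Gaussian vectors, by a case analysis. It then bounds the limiting scaled log-MGF of $F_t$, applies the Gärtner–Ellis theorem and computes a Legendre transform. Here, it suffices to check (1) for the single variable $(\|z_k\|^2-\|g_k\|^2)/(2M^2)$ and apply Lemma 2.

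**The proof for c-SGD.** The original proof additionally decomposes the clipping error and imports a bias estimate from Sadiev et al. (2023). It evaluates the resulting sums separately for $p<2$ and $p=2$, the latter through the logarithmic integral. General $C$ requires a further burn-in argument. Here, Lemma 5 replaces both the decomposition and the bias estimate, and one computation covers all $p$ and $C$.

**On the logarithm.** A quadratic MGF bound applied to every step produces the sum of the squared weights, which for SGD is of order $\log t$. Substituting the Azuma–Hoeffding inequality for the Gärtner–Ellis theorem would retain this sum, and would also retain the bias analysis. The loss comes from the early steps, where the trivial bound $W_k\le1$ is better. Lemma 2 uses the trivial bound there and never forms the sum of squares.

## 5 Conclusion

Both upper bounds of Armacki et al. (2026) follow from the smoothness inequality and one elementary lemma on weighted sums. The argument removes a logarithm from each bound and determines the worst-case decay rate of SGD. We do not claim that our constants are optimal. We also leave open the exact decay rate of c-SGD, and whether its analysis needs bounded gradients.

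## Appendix A. Intermediate Results

**Proof of Lemma 1.** Let $X_t$ be $F_t$ or $A_t$. If $0\in\overline B$, the claimed upper bound is $0$ and holds trivially. If $\overline B$ misses $[0,\infty)$, then $\mathbb P(X_t\in B)=0$. Otherwise $\epsilon=\min(\overline B\cap[0,\infty))$ is positive, and $X_t\in B$ implies $A_t\ge\epsilon$. Hence

$$
\limsup_{t\to\infty}\frac1{m_t}\log\mathbb P(X_t\in B)\le-\frac{\epsilon^2}b=-\inf_{\overline B}Q_b<0 .
$$

This is part 1. Multiplying by $m_t/n_t\to\infty$ makes the limit $-\infty$, which gives part 2. ∎

**Proof of Lemma 2.** Let $s=r/(3D)$. The terms with $k\le s^2$ sum to at most $D\sum_{k\le s^2}k^{-1/2}\le2Ds$.

For $k>s^2$, the number $\theta_k=sc_k/D$ lies in $[0,1]$. By convexity,

$$
\mathbb E_ke^{\theta_kW_k}\le1-\theta_k+\theta_k\mathbb E_ke^{W_k}\le1 .
$$

Successive conditioning shows that $S=\sum_{s^2<k\le t}\theta_kW_k$ satisfies $\mathbb Ee^S\le1$. If the full sum is at least $r=3Ds$, then the terms with $k>s^2$ sum to at least $Ds$, which means $S\ge s^2$. By Markov's inequality, this has probability at most $e^{-s^2}$. ∎

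**Proof of Lemma 5.** Put $y=\langle h,\widetilde g\rangle$ and $w=\|g\|/\gamma$. Since $|y|\le\min\{w,1\}$, we have $e^y\le1+y+y^2$.

If $w\le1$, then $y=\langle h,g\rangle$ and $y^2\le w^2\le w^p$.

If $w>1$, then $\|g-\widetilde g\|=\gamma(w-1)$, so $y+y^2\le\langle h,g\rangle+(w-1)+1\le\langle h,g\rangle+w^p$. ∎

## Appendix B. Proof of Theorem 3

Define

$$
W_k=\frac{\|z_k\|^2-\|g_k\|^2}{2M^2}=Y_k-\frac{u_k^2}2,
\qquad\text{where}\quad Y_k=-\frac{\langle v_k,z_k\rangle}{M^2},\quad u_k=\frac{\|v_k\|}M .
$$

The first expression gives $W_k\le1/2$. Next, $\mathbb E_kY_k=0$ and $|Y_k|\le u_k$. On $[-u_k,u_k]$, the exponential lies below its chord, whose value at $0$ is $\cosh u_k$. Hence $\mathbb E_ke^{Y_k}\le\cosh u_k\le e^{u_k^2/2}$, and (1) holds.

By the definition of $W_k$, we have $2\langle v_k,g_k\rangle=\|v_k\|^2-2M^2W_k$ and $\|g_k\|^2\le M^2-2M^2W_k$. Smoothness then gives

$$
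\begin{aligned}
2\big(f(x_{k+1})-f(x_k)\big)&\le-2\alpha_k\langle v_k,g_k\rangle+L\alpha_k^2\|g_k\|^2\\
&\le-\alpha_k\|v_k\|^2+LM^2\alpha_k^2+c_kW_k,
\end{aligned}
$$

where $c_k=2M^2\alpha_k(1-L\alpha_k)$ lies in $[0,\,2aM^2/\sqrt k]$. Summing over $k\in[t]$ and using $\alpha_k\ge\alpha_t$,

$$
t\alpha_tA_t\le R_t+\sum_{k=1}^tc_kW_k,\qquad R_t=2\Delta+LM^2\sum_{k=1}^t\alpha_k^2=O(\log t).
$$

For large $t$, apply Lemma 2 with $D=2aM^2$ and $r=\epsilon t\alpha_t-R_t\sim\epsilon a\sqrt t$. This yields

$$
\log\mathbb P(A_t\ge\epsilon)\le-\frac{r^2}{9D^2}\sim-\frac{\epsilon^2t}{36M^4}.\qquad∎
$$

## Appendix C. Proof of Theorem 6

Define

$$
N_k=G(G+\gamma_k),\qquad b_k=\Big(\frac{G+\sigma}{\gamma_k}\Big)^p,\qquad W_k=\frac{\langle v_k,v_k-\widetilde g_k\rangle}{N_k}-b_k .
$$

The Cauchy–Schwarz inequality gives $W_k\le1$, and Minkowski's inequality gives $\mathbb E_k\|g_k\|^p\le(G+\sigma)^p$. Apply Lemma 5 with $h=-v_k/N_k$, whose norm is at most $1/\gamma_k$. Since $\mathbb E_kg_k=v_k$,

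$$
\mathbb E_k\,e^{-\langle v_k,\widetilde g_k\rangle/N_k}\le1-\frac{\|v_k\|^2}{N_k}+b_k\le e^{\,b_k-\|v_k\|^2/N_k}.
$$

Thus (1) holds. Smoothness and $\|\widetilde g_k\|\le\gamma_k$ give

$$
f(x_{k+1})-f(x_k)\le-\alpha_k\langle v_k,\widetilde g_k\rangle+\frac L2\alpha_k^2\gamma_k^2
=-\alpha_k\|v_k\|^2+\alpha_k\delta_k+c_kW_k,
$$

where $c_k=\alpha_kN_k$ and $\delta_k=N_kb_k+L\alpha_k\gamma_k^2/2$. Summing as before,

$$
t\alpha_tA_t\le R_t+\sum_{k=1}^tc_kW_k,\qquad R_t=\Delta+\sum_{k=1}^t\alpha_k\delta_k .
$$

It remains to insert the schedules (2). They satisfy

$$
\alpha_k=(k+1)^{\beta_p/2-1}\ \text{ with }0<\beta_p\le1,\qquad
\alpha_k\gamma_k=\frac{C\ell_k}{\sqrt{k+1}},\qquad
\gamma_k\to\infty,\qquad \ell_k\gamma_k=o(\sqrt k),
$$

the last because $\frac{2-p}{6p-4}<\frac12$ for $p>1$.

The last three facts give $\delta_k=O(\gamma_k^{1-p}+\ell_k\gamma_k/\sqrt k)\to0$. Since $\sum_{k\le t}\alpha_k=O(t^{\beta_p/2})$, it follows that $R_t=o(t^{\beta_p/2})$.

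For $t\ge2$ we have $\ell_t\ge1$, so the first two facts give $c_k\le G(G+C)\ell_t/\sqrt k$ for all $k\in[t]$.

For large $t$, apply Lemma 2 with $D=G(G+C)\ell_t$ and $r=\epsilon t\alpha_t-R_t\sim\epsilon t^{\beta_p/2}$. This yields

$$
\log\mathbb P(A_t\ge\epsilon)\le-\frac{r^2}{9D^2}\sim-\frac{\epsilon^2}{9G^2(G+C)^2}\cdot\frac{t^{\beta_p}}{\ell_t^2}.\qquad∎
$$

## Appendix D. Proof of Theorem 8

Let $g_k=2\zeta_k\nabla f(x_k)$, where the $\zeta_k$ are independent and uniform on $\{0,1\}$. The noise $z_k=(2\zeta_k-1)\nabla f(x_k)$ satisfies Assumptions 3 and 4 with $M=\sigma=G$.

With probability $2^{1-t}$, we have $\zeta_1=\cdots=\zeta_{t-1}=0$. On this event, both methods have $x_1=\cdots=x_t$, so $F_t=\|\nabla f(x_1)\|^2>\epsilon$. ∎
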